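# SHARP CONE ENLARGEMENTS IN THE LAGRANGE MULTIPLIER AND SANDWICH THEOREMS FOR CONVEX RELATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We measure the failure of Borwein's multiplier and sandwich theorems for ordering cones which have a weakly compact base $K$ but need not be order complete. With $m$ scalar constraints and an interiority condition, a multiplier always exists for the larger cone with base $(m+1)K-mK$. For a Lorentz cone it is enough to widen the base by the factor $\sqrt{m+1}$. Finite linear programs show that these are the best constants independent of the dimension of the range.

## Introduction.

Borwein [4] proved a Lagrange multiplier theorem and a sandwich theorem for convex relations whose range is ordered by a normal, order complete cone $S$. He noted that his construction can break down for a polyhedral cone in $\mathbf R^3$. Indeed order completeness is necessary for the vector Hahn–Banach theorem ([3], [17]), and positive operators need not even be approximately extendable without it [7].

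Here we keep the hypotheses in the order of $S$, allow the conclusion to hold in the order of a larger cone, and ask how much larger that cone must be. Suppose that there are $m$ scalar constraints, that they satisfy an interiority condition, and that $S$ has a weakly compact base $K$. The answers are as follows.

(a) The cone with base $(m+1)K-mK$ always suffices. No smaller coefficient than $m$ serves for all $S$.

(b) If $K$ is the unit ball of a reflexive space, it suffices to multiply its radius by $2m+1$. No smaller factor serves for all norms.

(c) If $K$ is a Hilbert ball, the factor $\sqrt{m+1}$ suffices. It is optimal in every dimension greater than $m$, and no infinite dimensional reflexive space admits a smaller factor.

The sandwich theorem on $\mathbf R^m$ has the same sharp constants, with $m+1$ in place of $m$.

Part (c) is the main result. The closest earlier work concerns particular configurations. When the constraint values are the vertices of a simplex, (c) corresponds to the circumradius inequality $\sum_{j=0}^m R(M_j)\le\sqrt{m+1}\,R(\sum_j M_j)$ of Brugger, Fiedler, González Merino and Kirschbaum [5]. Related constants for products of simplices occur in the study of incompatible measurements [2], and our examples have that product form. The difficulty is to show that no other configuration is worse. As an indication of its strength, (c) contains the radius inequality with which Ivanov [11] recently solved Zong's problem, and also Tikhomirov's estimate [16] with constant one (Example 3.4).

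## 1.

Let $Y$ be a real Banach space and let $\varphi\in Y^*$. Let $K$ be a non-empty weakly compact convex subset of $\{\varphi=1\}$, put $S=\mathbf R_+K$, and fix $e\in K$. An *enlargement* of $S$ is a cone $S'=\mathbf R_+K'$, where $K'$ is weakly compact and convex and $K\subset K'\subset\{\varphi=1\}$. Such cones are pointed, normal and weakly closed. Enlarging the ordering cone is a familiar device in vector optimization [9].

Two families will be used. The first is

$$S[s]=\mathbf R_+\big((1+s)K-sK\big),\qquad s\ge0. \tag{1.1}$$

For the second, let $E$ be a reflexive Banach space, $Y=\mathbf R\times E$, $\varphi(t,x)=t$, $e=(1,0)$, and

$$L_\lambda(E)=\{(t,x)\mid \|x\|\le\lambda t\},\qquad\lambda\ge1. \tag{1.2}$$

If $S=L_1(E)$ then $S[s]=L_{2s+1}(E)$. When $E$ is a Hilbert space, $L_1(E)$ is a *Lorentz cone*. Euclidean norms are written $|\cdot|$.

As in [4], a relation $H$ is *convex* if its graph $\operatorname{Gr}H$ is convex, and $D(H)$ denotes its domain. Let $m\ge1$. Call an enlargement $S'$ *$m$-sufficient* if, for every convex relation $H:\mathbf R^m\to Y$ with

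$$0\in\operatorname{int}D(H),\qquad H(0)\subset S, \tag{1.3}$$

there is a linear $T:\mathbf R^m\to Y$ with

$$H(z)-Tz\subset S',\qquad\forall z\in\mathbf R^m. \tag{1.4}$$

For $S'=S$ this is the conclusion of [4, Proposition 2.4], from which the separation theorems of that paper are derived.

A *system* is a finite family $(z_i,y_i)_{i=1}^N$ in $\mathbf R^m\times Y$ such that the $z_i$ positively span $\mathbf R^m$ and

$$w\ge0,\quad\sum w_iz_i=0\quad\Rightarrow\quad\sum w_iy_i\in S. \tag{1.5}$$

It is *normalized* if $\varphi(y_i)=1$ for all $i$.

## 2. Properties of finite systems.

We first reduce the problem to normalized systems.

PROPOSITION 2.1. (a) *For each system and each $\varepsilon>0$ there is a linear functional $\ell$ on $\mathbf R^m$ such that $t_i=\varphi(y_i)+\varepsilon-\ell(z_i)>0$ for all $i$. The pairs*

$$t_i^{-1}\big(z_i,\ y_i+\varepsilon e-\ell(z_i)e\big) \tag{2.1}$$

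*form a normalized system.*

(b) *An enlargement $S'$ is $m$-sufficient if, for each normalized system and each $\varepsilon>0$, some linear $T$ satisfies*

$$y_i+\varepsilon e-Tz_i\in S',\qquad i=1,\dots,N. \tag{2.2}$$

PROOF. (a) By (1.5) and the Farkas lemma, some $\ell$ satisfies $\ell(z_i)\le\varphi(y_i)$ for all $i$. The rest is immediate.

(b) Apply the hypothesis to (2.1), with an error $\delta>0$ so small that $\delta t_i\le\varepsilon$ for all $i$. Multiplying by $t_i$ solves (2.2) for the original system, with error $2\varepsilon$. Thus (2.2) is solvable for all systems and all $\varepsilon>0$.

Let $H$ be convex and satisfy (1.3). Finite subsets of $\operatorname{Gr}H$ whose first coordinates positively span $\mathbf R^m$ exist, and by convexity each is a system. For such a subset $G$, let $\mathcal T(G,\varepsilon)\subset Y^m$ be the set of solutions of (2.2). It is non-empty and weakly closed.

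Given $v\in\mathbf R^m$, write $v$ and $-v$ as non-negative combinations of the $z_i$. This gives $a,b\in Y$ with $a-Tv\in S'$ and $b+Tv\in S'$ for all $T\in\mathcal T(G,\varepsilon)$. Hence $a-Tv\in[0,\varphi(a+b)]K'$, so $\mathcal T(G,\varepsilon)$ is weakly compact. These sets are directed downwards and therefore have a common point. Since $S'$ is closed, that point satisfies (1.4). ∎

The general bound comes from John's theorem ([12], [1]), a standard tool for estimating projections. It says that if the unit ball is the ellipsoid of largest volume in a convex body in $\mathbf R^m$, then there are contact points $u_j$ and weights $c_j\ge0$ with $\sum c_ju_j=0$ and $\sum c_ju_ju_j^T=I$.

PROPOSITION 2.2. *The cone $S[m]$ is $m$-sufficient.*

PROOF. Take a normalized system. The set $\Pi=\{u\mid\langle u,z_i\rangle\le1\ \forall i\}$ is a convex body. Let $u_0$ be the centre of its largest ellipsoid. Replace $(z_i,y_i)$ by

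$$(1-\langle u_0,z_i\rangle)^{-1}\big(z_i,\ y_i-\langle u_0,z_i\rangle e\big).$$

The system remains normalized, $\Pi$ becomes $\Pi-u_0$, and the solvability of $y_i-Tz_i\in S[m]$ is unaffected. After a linear change of coordinates the ellipsoid is the unit ball.

Now $|z_i|\le1$, and every contact point is one of the $z_i$. Hence there are $c_j\ge0$ with

$$\sum c_jz_j=0,\qquad\sum c_jz_jz_j^T=I,\qquad\sum c_j=m. \tag{2.3}$$

Put $Tz=\sum c_j\langle z,z_j\rangle y_j$. Then

$$y_i-Tz_i=\Big[y_i+\sum_jc_j(1-\langle z_i,z_j\rangle)y_j\Big]-\Big[\sum_jc_jy_j\Big].$$

Each bracket has non-negative coefficients, and the corresponding combination of the $z_j$ vanishes by (2.3). So both brackets lie in $S$. The values of $\varphi$ on them are $m+1$ and $m$. Thus $y_i-Tz_i\in(m+1)K-mK$, and Proposition 2.1(b) applies. ∎

The Hilbert space case rests on the next inequality. The numbers $P_{ii}$ in its proof are the $\ell_1$ weights of Lewis [15]. Their construction by iteration and their differential calculus are studied in [6] and [13]. We use them to set up a maximum principle.

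PROPOSITION 2.3. *Let $z_1,\dots,z_N\in\mathbf R^m$ and $f_1,\dots,f_N\in\mathbf R^n$, and put*

$$\Delta=\Big\{q\in\mathbf R^N_+\ \Big|\ \sum q_i=1,\ \sum q_iz_i=0\Big\}.$$

*Suppose that $|\sum q_if_i|\le1$ for all $q\in\Delta$. Then for each $q\in\Delta$ there is an affine map $U:\mathbf R^m\to\mathbf R^n$ with*

$$\sum q_i|f_i-U(z_i)|\le\sqrt{m+1}. \tag{2.4}$$

PROOF. *Step 1: a change of weights.* For $d\in\mathbf R^N_+$ define

$$V(d)=\min_U\sum_jd_j|f_j-U(z_j)|^2,\qquad c_i(d)=\min_u\sum_jd_j(\delta_{ij}-u(z_j))^2,$$

where $U$ and $u$ are affine, with values in $\mathbf R^n$ and $\mathbf R$ respectively. These functions of $d$ are non-decreasing, positively homogeneous and upper semi-continuous. They are continuous on $\mathbf R^N_+$, because $d^k\to d$ implies $d^k\ge(1-\delta)d$ eventually, for each $\delta\in(0,1)$.

Let $A$ be the matrix with rows $\sqrt{d_j}\,(1,z_j^T)$, and let $P$ be the orthogonal projection of $\mathbf R^N$ onto its range. Then $c_i(d)=d_i(1-P_{ii})$. So we may define a continuous map $r:\mathbf R^N_+\to\mathbf R^N_+$ by

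$$r_i(d)^2=d_i-c_i(d)=d_iP_{ii}. \tag{2.5}$$

The range of $A$ contains $(\sqrt{d_j})_j$, so $P_{ii}\ge d_i/\sum_jd_j$ when $d\ne0$. Consequently

$$\sum_i r_i(d)\ge\Big(\sum_jd_j\Big)^{1/2}, \tag{2.6}$$

and $\Omega=r^{-1}(\Delta)$ is compact.

Given $q\in\Delta$, put $d^0=0$ and $d_i^{k+1}=q_i^2+c_i(d^k)$. This sequence is non-decreasing. The inequality $d^k\le d^{k+1}$ says that $r(d^k)\le q$, so the sequence is bounded by (2.6). Its limit $d$ satisfies $r(d)=q$. If $U$ attains $V(d)$, then (2.5) and the Cauchy–Schwarz inequality give

$$\sum q_i|f_i-U(z_i)|\le(\operatorname{tr}P)^{1/2}V(d)^{1/2}\le\sqrt{m+1}\,V(d)^{1/2}.$$

It remains to show that $V\le1$ on $\Omega$.

Fix $\varepsilon>0$, and now let $d$ maximize over $\Omega$ the function

$$\Psi(d)=V(d)+\Big|\sum r_i(d)f_i\Big|^2+\varepsilon|r(d)|^2. \tag{2.7}$$

Discard the indices with $d_i=0$, form $A$ and $P$ from the others, and put $Q=I-P$ and $p_i=P_{ii}>0$. If $Q=0$, then $V(d)=0$ and $\Psi(d)\le1+\varepsilon$, so that $V\le1+\varepsilon$ on $\Omega$. As $\varepsilon$ is arbitrary, it suffices to derive a contradiction from $Q\ne0$.

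*Step 2: local coordinates.* For a small vector $\tau$ put $d_i^\tau=d_i(1+\tau_i)$ and $\hat\tau=\operatorname{diag}\tau$. Let $C(\tau)$ be the symmetric matrix of the quadratic form

$$g\mapsto\min\{(g-v)^T(I+\hat\tau)(g-v)\mid v\in\operatorname{range}P\}.$$

This is a Schur complement of $I+\hat\tau$. It is analytic in $\tau$, and

$$C(\tau)=Q+Q\hat\tau Q-Q\hat\tau P\hat\tau Q+O(|\tau|^3). \tag{2.8}$$

Put $x_i=r_i(d^\tau)/\sqrt{d_i}$ and $\Gamma_{ij}=\sqrt{d_id_j}\,\langle f_i,f_j\rangle$. From the definitions,

$$V(d^\tau)=\operatorname{tr}\Gamma C(\tau),\qquad\Big|\sum r_i(d^\tau)f_i\Big|^2=x^T\Gamma x,\qquad x_i^2+C(\tau)_{ii}=1+\tau_i. \tag{2.9}$$

Let $J$ be the matrix with entries $Q_{ij}^2$. Its row sums are $Q_{ii}=1-p_i<1$. Hence $(I-J)^{-1}=\sum_k J^k$ exists and has non-negative entries. By (2.8) and (2.9), the derivative of $\tau\mapsto x$ at zero sends $\eta$ to the vector $\sigma$ with

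$$\sigma_i=\frac{((I-J)\eta)_i}{2\sqrt{p_i}}. \tag{2.10}$$

Thus $\tau\mapsto x$ is a local diffeomorphism.

Put $\gamma_i=(Q\Gamma Q)_{ii}\ge0$, $\beta=(I-J)^{-1}\gamma\ge0$ and $\Gamma'=\Gamma+\operatorname{diag}\beta$. Then $\Gamma'$ is positive semi-definite, and

$$(Q\Gamma'Q)_{ii}=\gamma_i+(J\beta)_i=\beta_i.$$

Using this with (2.8) and (2.9), we obtain

$$\begin{aligned}\operatorname{tr}\Gamma C(\tau)+x^T\Gamma x&=\operatorname{tr}\Gamma'C(\tau)+x^T\Gamma'x-\sum\beta_i(1+\tau_i)\\&=x^T\Gamma'x-\operatorname{tr}(\Gamma'Q\hat\tau P\hat\tau Q)+O(|\tau|^3).\end{aligned} \tag{2.11}$$

*Step 3: a direction of strict convexity.* Let $\kappa\ge0$ be the largest eigenvalue of $Q\Gamma'Q$. Choose a unit vector $\sigma$ in the range of $Q$ with $\sigma^T\Gamma'\sigma=\kappa$. For small real $s$, define $\tau(s)$ by requiring $x_i=\sqrt{p_i}+s\sigma_i$. Then $\tau(s)=s\eta+O(s^2)$, where $\eta$ and $\sigma$ are related by (2.10).

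We have $r_i(d^{\tau(s)})=r_i(d)+s\sqrt{d_i}\,\sigma_i$ and $A^T\sigma=0$. Hence $d^{\tau(s)}\in\Omega$ for small $s$ of either sign. By (2.11), the coefficient of $s^2$ in $\Psi(d^{\tau(s)})$ is

$$\kappa-\operatorname{tr}\Gamma'W+\varepsilon\sum d_i\sigma_i^2,\qquad W=Q\hat\eta P\hat\eta Q. \tag{2.12}$$

Since $W=QWQ$ is positive semi-definite, $\operatorname{tr}\Gamma'W\le\kappa\operatorname{tr}W$.

Put $\zeta_i=\sum_jP_{ij}^2\eta_j$. Then

$$\operatorname{tr}W=\sum p_i\eta_i^2-\sum\eta_i\zeta_i.$$

On the other hand $Q_{ij}^2=(1-2p_i)\delta_{ij}+P_{ij}^2$, so (2.10) reads $\sigma_i=\sqrt{p_i}\,\eta_i-\zeta_i/(2\sqrt{p_i})$. Squaring and summing,

$$1=|\sigma|^2=\operatorname{tr}W+\sum\frac{\zeta_i^2}{4p_i}\ge\operatorname{tr}W. \tag{2.13}$$

The coefficient (2.12) is therefore strictly positive. This contradicts the maximality of $d$. ∎

A multiplier must be linear, whereas $U$ is only affine. We remove the constant term with Lorentz transformations, a device familiar from normal forms for maps between Lorentz cones (see [10], [14]). Matrices on $\mathbf R\times\mathbf R^n$ are indexed by $0,\dots,n$, and we write $\theta(R)=R_{11}+\dots+R_{nn}$.

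PROPOSITION 2.4. *Let $(z_i,y_i)$ be a system for $S=L_1(\mathbf R^n)$. Let $x_i\in S$ satisfy $\sum z_ix_i^T=0$. Then $R=\sum y_ix_i^T$ satisfies*

$$\theta(R)\le\sqrt{m+1}\,R_{00}. \tag{2.14}$$

PROOF. Let $\mathcal R$ be the closure of the set of all such matrices, with $m$ and $n$ fixed. It is stable under multiplication by positive scalars.

If $v\in S$, then (1.5) applies to $w_i=\langle x_i,v\rangle\ge0$ and gives $Rv\in S$. Hence $\langle u,Rv\rangle\ge0$ for $u,v\in S$ and $R\in\mathcal R$. Testing on the vectors $e_0$ and $e_0\pm e_j$ shows that every entry of $R$ has modulus at most $R_{00}$. So $\mathcal R_1=\{R\in\mathcal R\mid R_{00}=1\}$ is compact, and it suffices to prove (2.14) there.

Write $b=(R_{01},\dots,R_{0n})$. We claim that

$$\theta(R)\le\sqrt{m+1}\,(1+|b|)+|b|,\qquad R\in\mathcal R_1. \tag{2.15}$$

Passing to the system (2.1) and replacing $x_i$ by $t_ix_i$ changes $R$ only by $\varepsilon e\sum x_i^T$. By scaling and continuity, it is thus enough to prove (2.15) when $R$ comes from a normalized system.

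In that case write $y_i=(1,f_i)$ and $x_i=(q_i,h_i)$. Then $q\in\Delta$, $|h_i|\le q_i$ and $b=\sum h_i$. By (1.5), Proposition 2.3 applies and provides an affine $U$. The vectors $h_i'=h_i-q_ib$ satisfy

$$\sum h_i'=0,\qquad\sum z_i(h_i')^T=0,\qquad|h_i'|\le q_i(1+|b|).$$

Therefore

$$\theta(R)=\sum\langle f_i-U(z_i),h_i'\rangle+\Big\langle\sum q_if_i,b\Big\rangle,$$

and (2.15) follows from (2.4).

Suppose now that $\theta$ has maximum $\theta^*>\sqrt{m+1}$ on $\mathcal R_1$, attained at $R$. The functional $R'\mapsto\theta(R')-\theta^*R'_{00}$ is non-positive on $\mathcal R$ and vanishes at $R$. For $1\le j\le n$ let $B_j=e_0e_j^T+e_je_0^T$. The symmetric matrices $\exp(sB_j)$ preserve $S$, so multiplication by them on either side preserves $\mathcal R$. Differentiating along $\exp(sB_j)R$ and $R\exp(sB_j)$ at $s=0$ gives

$$R_{0j}=\theta^*R_{j0},\qquad R_{j0}=\theta^*R_{0j}.$$

As $\theta^*>1$, we get $b=0$. Then (2.15) contradicts $\theta^*>\sqrt{m+1}$. ∎

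PROPOSITION 2.5. *If $E$ is a Hilbert space and $S=L_1(E)$, then $L_{\sqrt{m+1}}(E)$ is $m$-sufficient.*

PROOF. Put $\lambda=\sqrt{m+1}$. Take a normalized system and $\varepsilon>0$. Since the system is finite, we may assume that $E=\mathbf R^n$.

Suppose that (2.2) has no solution for $S'=L_\lambda(E)$. Then the affine subspace $\{(y_i+\varepsilon e-Tz_i)_i\mid T\text{ linear}\}$ misses the cone $(S')^N$. Separation gives vectors $\xi_i$ in the dual cone of $S'$, not all zero, with

$$\sum z_i\xi_i^T=0,\qquad\sum\langle\xi_i,y_i+\varepsilon e\rangle\le0.$$

Write $\xi_i=(\lambda q_i,-h_i)$, so that $x_i=(q_i,h_i)\in S$ and $\sum z_ix_i^T=0$. For $R=\sum y_ix_i^T$ we have $R_{00}=\sum q_i>0$ and $\theta(R)\ge\lambda(1+\varepsilon)R_{00}$. This contradicts (2.14). Now apply Proposition 2.1(b). ∎

## 3. Multipliers and sandwiches in an enlarged cone.

Let $X$ be a real vector space, and let $F:X\to Y$ and $H:X\to\mathbf R^m$ be convex relations. Let $\mu$ be a lower bound for the associated program, for instance its infimum when that exists:

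$$F(x)\subset\mu+S\quad\text{whenever }0\in H(x). \tag{3.1}$$

THEOREM 3.1. (Lagrange Multipliers) *Suppose that* (3.1) *holds and that $0\in\operatorname{int}H(D(F))$. Then there is a linear $T:\mathbf R^m\to Y$ with*

$$F(x)+TH(x)\subset\mu+S',\qquad\forall x\in X, \tag{3.2}$$

*in each of the following cases:*

(a) *$S$ is any cone as in Section 1, and $S'=S[m]$;*

(b) *$S=L_1(E)$ with $E$ reflexive, and $S'=L_{2m+1}(E)$;*

(c) *$S=L_1(E)$ with $E$ a Hilbert space, and $S'=L_{\sqrt{m+1}}(E)$.*

PROOF. Each $S'$ is $m$-sufficient by Proposition 2.2 or 2.5. The convex relation $FH^{-1}-\mu$ has domain $H(D(F))$ and satisfies (1.3). The negative of the operator given by (1.4) satisfies (3.2). ∎

THEOREM 3.2. (Sandwich Theorem) *Let $H_1,H_2:\mathbf R^m\to Y$ be convex relations with*

$$0\in\operatorname{int}(D(H_1)-D(H_2)),\qquad H_1(x)-H_2(x)\subset S\quad\forall x. \tag{3.3}$$

*In the three cases of Theorem 3.1, let $S'$ be $S[m+1]$, $L_{2m+3}(E)$ and $L_{\sqrt{m+2}}(E)$ respectively. Then there is an affine $U:\mathbf R^m\to Y$ with*

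$$H_1(x)-U(x)\subset S',\qquad U(x)-H_2(x)\subset S',\qquad\forall x. \tag{3.4}$$

PROOF. Let $H:\mathbf R^{m+1}\to Y$ have as its graph the convex cone of all points

$$\alpha\big((1,x_1),y_1\big)-\beta\big((1,x_2),y_2\big),\qquad\alpha,\beta\ge0,\quad y_k\in H_k(x_k).$$

By (3.3), $H(0)\subset S$. The convex cone $D(H)$ contains $\{0\}\times\mathbf R^m$ and points with first coordinate of either sign, so it is all of $\mathbf R^{m+1}$. Since $S'$ is $(m+1)$-sufficient, some $T$ satisfies (1.4). Take $U(x)=T(1,x)$. ∎

The interiority conditions in these theorems follow from the semi-continuity hypotheses of [4, Theorems 3.1 and 3.2]. There is also a version for positive operators.

THEOREM 3.3. (Positive Extension) *Let $B$ be a convex cone, containing zero, in a vector space $Z$. Let $Z_0$ be a subspace of codimension $m$ with $Z_0+B=Z$, and let $S,S'$ be as in Theorem 3.1. Then every linear $T_0:Z_0\to Y$ with $T_0(B\cap Z_0)\subset S$ has a linear extension to $Z$ which maps $B$ into $S'$.*

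PROOF. Write $Z=Z_0\oplus\mathbf R^m$ and put $H(z)=\{T_0w\mid w\in Z_0,\ w+z\in B\}$. This convex relation satisfies (1.3). With $T$ from (1.4), the required extension is $w+z\mapsto T_0w-Tz$. ∎

EXAMPLE 3.4. Let $u_1,\dots,u_N$ lie in the unit ball of $\mathbf R^n$, with $N\ge n+2$. Suppose that $\{x\mid\langle u_i,x\rangle\le1\ \forall i\}$ lies in the ball of radius $\rho$ about zero. Then

$$(t,x)\mapsto(t-\langle u_i,x\rangle)_{i=1}^N$$

is injective. Its range $Z_0$ contains $(1,\dots,1)$ and has codimension $N-n-1$. The map $T_0$ which sends the displayed vector to $(t,x/\rho)$ carries $Z_0\cap\mathbf R^N_+$ into $L_1(\mathbf R^n)$.

Theorem 3.3 yields $(t_i,x_i)$ with $|x_i|\le\sqrt{N-n}\,t_i$, $\sum t_i=1$ and $-\sum x_iu_i^T=I/\rho$. Taking traces,

$$\rho\ge n/\sqrt{N-n}.$$

For $N=2n$ this is the inequality of [11, Theorem 1.1]. For $N\le2n$ it was obtained in [16] up to an absolute constant.

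## 4. Sharpness of the constants.

Call an enlargement $S'$ *$m$-splitting* if, whenever $M_0,\dots,M_m$ are non-empty finite sets with $M_0+\dots+M_m\subset S$, there are $c_j\in Y$ with

$$c_0+\dots+c_m=0,\qquad M_j+c_j\subset S'\quad(j=0,\dots,m). \tag{4.1}$$

PROPOSITION 4.1. *Suppose that $S'$ is not $m$-splitting.*

(a) *There is a linear program satisfying the hypotheses of Theorem 3.1 for which no $T$ satisfies* (3.2). *It has finitely many non-negative variables, $m$ inequality constraints, a Slater point, and an attained infimum $\mu$.*

(b) *If $m\ge2$, there are relations on $\mathbf R^{m-1}$, with polytopes as graphs, which satisfy* (3.3) *and for which no affine $U$ satisfies* (3.4).

PROOF. Take sets $M_j$ with sum in $S$ for which (4.1) has no solution.

(a) After translating them by vectors with sum zero, we may assume that $0\in M_j$ for $j\ge1$. Use variables $w_{j,a}\ge0$ for $a\in M_j$, and put $t_j(w)=\sum_aw_{j,a}$. Consider

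$$\text{minimize }f(w)=\sum_{j,a}w_{j,a}\,a\quad\text{subject to }g_j(w)=t_j(w)-t_0(w)\le0,\quad j=1,\dots,m.$$

Thus $F=\{f\}$ on the orthant and $H=g+\mathbf R^m_+$. A feasible $w$ has $f(w)\in t_0(w)\sum_j\operatorname{conv}M_j\subset S$. So $\mu=0$ is the infimum, attained at $w=0$. Any non-zero $w\ge0$ supported on the block $j=0$ is a Slater point.

Suppose that $T$ satisfies (3.2). Let $c_1,\dots,c_m$ be its columns and put $c_0=-\sum_{j\ge1}c_j$. Taking each coordinate vector for $w$ gives (4.1), a contradiction.

(b) Let $v_1,\dots,v_m$ be the vertices of a simplex in $\mathbf R^{m-1}$ with centroid zero. Put

$$\operatorname{Gr}H_1=\operatorname{conv}\bigcup_{j\ge1}(\{v_j\}\times mM_j),\qquad\operatorname{Gr}H_2=\{0\}\times\operatorname{conv}(-M_0).$$

Then $H_1(0)=\sum_{j\ge1}\operatorname{conv}M_j$, so (3.3) holds. If $U$ satisfied (3.4), then $c_0=U(0)$ and $c_j=-U(v_j)/m$ would solve (4.1). ∎

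THEOREM 4.2. (Sharpness) *In each of the following cases $S'$ is not $m$-splitting. Hence the multiplier theorem with $m$ constraints fails for $S'$, and so does the sandwich theorem on $\mathbf R^{m-1}$ when $m\ge2$.*

(a) *$S'=S[s]$ with $0\le s<m$, for a suitable finite dimensional polyhedral cone $S$.*

(b) *$S=L_1(E)$ and $S'=L_\lambda(E)$ with $1\le\lambda<2m+1$, for a suitable finite dimensional $E$.*

(c) *$S=L_1(E)$ and $S'=L_\lambda(E)$ with $1\le\lambda<\sqrt{m+1}$, where $E$ is any Hilbert space of dimension at least $m+1$, or any infinite dimensional reflexive space.*

PROOF. (a) Let $Y_0$ consist of the matrices $y=(y_{ja})$, $0\le j\le m$, $1\le a\le n$, whose rows have a common sum $\psi(y)$. Let $K_0$ be the set of non-negative matrices in $Y_0$ with $\psi=1$. Take $Y=Y_0$, $\varphi=\psi$ and $K=K_0$.

Let $\bar y$ have all entries $1/n$. Let $u^{ja}$ have $j$-th row $e_a-(1/n,\dots,1/n)$ and all other rows zero. Put

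$$M_j=\{\bar y/(m+1)+u^{ja}\mid a=1,\dots,n\}.$$

Then $\sum_jM_j\subset K_0$. Given $c_j\in Y_0$ with sum zero, write $y^{ja}=\bar y/(m+1)+u^{ja}+c_j$. The number $\beta_j=\psi(y^{ja})$ does not depend on $a$, and $\sum\beta_j=1$. Summing the $(j,a)$ entries of these matrices gives

$$\sum_j\frac1n\sum_a(y^{ja})_{ja}=\sum_j\Big(1-\frac1n+\frac{\beta_j}n\Big)=m+1-\frac mn. \tag{4.2}$$

Every entry of a matrix $y\in S[s]$ is at most $(1+s)\psi(y)$. So (4.1) forces $s\ge m-m/n$, which is false for large $n$.

(b) Let $E$ be $Y_0$ with unit ball $\operatorname{conv}(K_0\cup-K_0)$. The sets $\{1/(m+1)\}\times M_j$ have sum in $L_1(E)$. Translates as in (4.1) consist of points $(\alpha_j,y^{ja})$ with $\sum\alpha_j=1$ and $\|y^{ja}\|\le\lambda\alpha_j$.

The functional $y\mapsto2y_{ja}-\psi(y)$ has modulus at most one on $K_0$, and hence norm at most one. Therefore $2(y^{ja})_{ja}-\beta_j\le\lambda\alpha_j$. By (4.2), $\lambda\ge2m+1-2m/n$, which is false for large $n$.

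(c) Suppose that $v_0,\dots,v_m$ are unit vectors with $\|\sum\pm v_j\|\le\rho$ for all signs. The sets $M_j=\{(\rho/(m+1),\pm v_j)\}$ have sum in $L_1(E)$. Translates as in (4.1) have the form $\{(\alpha_j,u_j\pm v_j)\}$, where $\sum\alpha_j=\rho$ and

$$\lambda\alpha_j\ge\max\|u_j\pm v_j\|\ge1.$$

Hence $\lambda\rho\ge m+1$. Orthonormal vectors give $\rho=\sqrt{m+1}$. By Dvoretzky's theorem [8], every infinite dimensional Banach space contains almost isometric copies of Euclidean $\mathbf R^{m+1}$, so there any $\rho>\sqrt{m+1}$ is available. In both cases $m$-splitting would force $\lambda\ge\sqrt{m+1}$. ∎

## 5. Conclusion.

For cones with a weakly compact base, the cost of dropping order completeness from the two theorems of [4] is bounded in terms of the number of constraints alone. It is linear in that number for the worst cones. Among infinite dimensional norm cones it is smallest for the Lorentz cone, where the factor in the multiplier theorem is exactly $\sqrt{m+1}$.

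The constants in Theorem 3.1(a) and (b) are sharp over their classes of cones, and a particular cone may do better. We have not determined the best constant for positive semi-definite matrices of a given size, or for Lorentz cones with $2\le\dim E\le m$.

## REFERENCES

1. K. Ball, *Ellipsoids of maximal volume in convex bodies*, Geom. Dedicata 41 (1992), 241–250.
2. A. Bluhm, A. Jenčová, and I. Nechita, *Incompatibility in general probabilistic theories, generalized spectrahedra, and tensor norms*, arXiv:2011.06497.
3. W. E. Bonnice and R. J. Silverman, *The Hahn–Banach extension and the least upper bound properties are equivalent*, Proc. Amer. Math. Soc. 18 (1967), 843–849.
4. J. M. Borwein, *A Lagrange multiplier theorem and a sandwich theorem for convex relations*, Math. Scand. 48 (1981), 189–204.
5. M. Brugger, M. Fiedler, B. González Merino, and A. Kirschbaum, *Additive colourful Carathéodory type results with an application to radii*, arXiv:1712.03416.
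6. M. B. Cohen and R. Peng, *$\ell_p$ row sampling by Lewis weights*, Proc. 47th ACM Symposium on Theory of Computing (2015), 183–192.
7. J. van Dobben de Bruyn, *Almost all positive continuous linear functionals can be extended*, arXiv:2009.11844.
8. A. Dvoretzky, *Some results on convex bodies and Banach spaces*, Proc. Internat. Sympos. Linear Spaces (Jerusalem, 1960), 123–160.
9. M. I. Henig, *Proper efficiency with respect to cones*, J. Optim. Theory Appl. 36 (1982), 387–407.
10. R. Hildebrand, *Cones of ball-ball separable elements*, arXiv:quant-ph/0503194.
11. G. Ivanov, *Zong's problem on $2d$ half-spaces containing the unit ball*, arXiv:2609.38394.
12. F. John, *Extremum problems with inequalities as subsidiary conditions*, Studies and Essays Presented to R. Courant, Interscience, New York, 1948, 187–204.
13. Y. T. Lee and A. Sidford, *Solving linear programs with $\sqrt{\mathrm{rank}}$ linear system solves*, arXiv:1910.08033.
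14. F. La Piana and A. Müller-Hermes, *Annihilating and breaking Lorentz cone entanglement*, arXiv:2506.14480.
15. D. R. Lewis, *Finite dimensional subspaces of $L_p$*, Studia Math. 63 (1978), 207–212.
16. K. E. Tikhomirov, *On the distance of polytopes with few vertices to the Euclidean ball*, Discrete Comput. Geom. 53 (2015), 173–181.
17. T.-O. To, *The equivalence of the least upper bound property and the Hahn–Banach extension property in ordered linear spaces*, Proc. Amer. Math. Soc. 30 (1971), 287–295.
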